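# Pappus's Theorem and the Equations Missed by the Gangster Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

The gangster relaxation of the quadratic assignment problem, QAP, imposes two kinds of quadratic equations: multiples of the assignment constraints, and the vanishing of products within a row or column. We ask which valid equations it misses when assignments are forbidden, down to three choices per facility.

We consider patterns of order $n\ge6$ in which every row and column has at least three allowed entries, and every forbidden $p\times q$ block with $p,q\ge2$ has $p+q\le n-3$. Over the reals, exactly one such pattern has a missed equation. It is the incidence pattern of the Pappus configuration, and its missed equations form a space of dimension four. Over an arbitrary field, the only further exception is the Fano plane in characteristic two.

As a consequence, we find the dimension of the QAP polytope for every pattern in this class. We also show that the Pappus pattern is the only one in the class on which the relaxation can fail to solve a linearizable instance.

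# Chapter 1. Introduction and Notation

## 1.1 Introduction

Zhao [ZHA96], see also [ZKRW98], proposed a common recipe for the semidefinite programming, SDP, relaxation of problems with assignment constraints. One lifts the feasible points to rank-one matrices and passes to the minimal face determined by their barycenter. One then applies the gangster operator, which sets the entries of conflicting pairs to zero. Call an equation *hidden* if it holds at every lifted feasible point but does not follow linearly from these constraints. A hidden equation can produce a gap even when all assignments have the same cost.

When every assignment is allowed, the QAP has no hidden equations. This follows from the affine hull of its polytope [PR96, JK01], and Rhoades [RHO24] proved a version for all degrees and all fields. Li, Liu and Rhoades [LLR26] study the case of a forbidden diagonal. The affine hull also governs the *linearizable* instances, whose cost agrees with a linear function on all assignments [KP11, WA24].

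We study sparse patterns, where the question turns out to involve plane projective geometry. Our work has two aims:

- to classify the hidden equations on a class of patterns that includes all cyclically 7-edge-connected cubic patterns of order at least six;
- to explain the exceptions, by turning a hidden equation into an incidence theorem and the incidence theorem into an identity between signed areas.

The last step reverses the classical area proof of Pappus's theorem, see [RG11, Chapter 1]. The classification resembles Lovász's matching lattice theorem [LOV87], whose sporadic case is the Petersen graph. The Fano pattern is also the sporadic case in Pólya's permanent problem [RST99, MCC04]. Our test for hidden equations uses the circuit-pair 2-cycles studied in [HNT17]. Rank conditions on matrices with prescribed zeros are studied in [CW19].

In Chapter 2 we state the main theorem. In Chapter 3 we reduce it to cubic patterns, and in Chapter 4 we classify these. In Chapter 5 we return to the SDP bound.

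## 1.2 Notation

A *pattern* of order $n$ is a simple bipartite graph $G$ with $n$ rows and $n$ columns. Its $m$ edges are the allowed entries. We write $N(J)$ for neighborhoods and $d_v$ for degrees. The pattern is *cubic* if all degrees are three. An *assignment* is a perfect matching $M$, with indicator vector $x_M$.

A *forbidden block* consists of $p\ge1$ rows and $q\ge1$ columns with no edge between them. Its *size* is $p+q$.

**Definition 1.1.** A pattern is *admissible* if $n\ge6$, all degrees are at least three, and every forbidden block with $p,q\ge2$ has size at most $n-3$.

Adding edges preserves admissibility. An admissible pattern has the following properties, which also hold with rows and columns exchanged.

- **(A1)** Every forbidden block has size at most $n-2$.
- **(A2)** A set $J$ of rows with $2\le|J|\le n-4$ has $|N(J)|\ge|J|+3$. In particular, two rows of degree three share at most one column.

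In a cubic pattern, a block of size $n-2$ with $p,q\ge2$ gives a 6-edge cut with a cycle on each side. Hence cyclically 7-edge-connected cubic patterns with $n\ge6$ are admissible. So are cubic patterns with $n\le9$ and no 4-cycle, since two rows or columns have at least five neighbors and three have at least six.

The *Fano pattern* is the incidence graph of the Fano plane. The *Pappus pattern* has rows $(i,s)$ and columns $(j,t)$ in $\mathbb Z_3^2$, adjacent when $t=s+ij$. Both are admissible.

A pattern of order $\nu$ is *fully indecomposable* if all its forbidden blocks have size at most $\nu-1$. We use the following classical facts, see [BR91]. Such a pattern is connected, its generic determinant is irreducible, and none of its generic cofactors is zero. If it has $m'$ edges, its assignments span a real space of dimension $m'-2\nu+2$.

# Chapter 2. The SDP Relaxation

## 2.1 Visible and Hidden Equations

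Take a variable $x_e$ for each edge and a homogenizing variable $x_0$. Let $s_v=\sum_{e\ni v}x_e$, and let $T$ be the matrix whose rows are the forms $s_v-x_0$. The gangster relaxation is

$$
\mu_{SDP}=\min\{\operatorname{trace}LY:\ Y_{00}=1,\ TY=0,\ Y_{ee'}=0\text{ for adjacent }e\ne e',\ Y\succeq0\}.
$$

A *quadric* is a quadratic form in these variables over a field $F$. It is *valid* if it vanishes at every point $(1,x_M)$. It is *visible* if it is a linear combination of the forms $x_i(s_v-x_0)$ and the products $x_ex_{e'}$ of distinct adjacent edges. Put

$$
h_F(G)=\dim\,(\text{valid quadrics}/\text{visible quadrics}).
$$

Thus $h_F$ is the number of quadratic monomials minus the ranks of two integer matrices. It depends only on the characteristic of $F$, and $h_F\ge h_{\mathbb R}$.

**Theorem 2.1.** *Let $G$ be admissible. Then $h_F(G)>0$ if and only if*

1. *$G$ is the Pappus pattern, or*
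2. *$G$ is the Fano pattern and $F$ has characteristic two.*

*For the Pappus pattern, $h_{\mathbb R}(G)=4$.*

The *polar form* of a quadric $Q$ is $Q(z+z')-Q(z)-Q(z')$. We identify a cycle with an alternating $\pm1$ vector on its edges, with $0$th coordinate zero.

**Lemma 2.1.** *The polar form of a visible quadric vanishes on any two vertex-disjoint cycles.*

**Proof.** Each $s_v-x_0$ vanishes on both cycles, and no edge of one cycle is adjacent to an edge of the other. ∎

**Example 2.1.** For $n\ge5$, allow the diagonal, the first two rows and the first two columns. Then

$$(x_{13}-x_{31})(x_{14}-x_{42})$$

is valid. Indeed, let row 1 take column $i$. If $i=1$, or if row $i\ge3$ takes column 1, the first factor vanishes. Otherwise the second does.

Take the 4-cycles on $\{1,2\}\times\{3,5\}$ and $\{4,5\}\times\{1,2\}$. The polar form is $\pm1$ on them, so the quadric is not visible. All degrees are at least three and all blocks have size at most $n-2$. For $n=5$ there is no $2\times2$ block. Hence neither the bound $n-3$ nor the assumption $n\ge6$ can be relaxed by one.

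## 2.2 Allowing One More Entry

**Lemma 2.2.** *$h_F(K_{n,n})=0$.*

**Proof.** Consider the ideal generated by the row and column sums and by all products within a row or column, squares included. By [RHO24, Theorem 3.12], it has colength $n!$ over any field. Its generators are the top-degree forms of $s_v-1$, $x_ex_{e'}$ and $x_e^2-x_e$.

There are $n!$ assignments, so this ideal contains the top-degree form of every polynomial vanishing on them. Such a polynomial can therefore be reduced to zero by these equations without raising its degree. Now homogenize, and note that $x_e^2-x_0x_e$ is visible. ∎

Modulo visible quadrics we have $x_0^2\equiv x_0s_v$ and $x_e^2\equiv x_0x_e\equiv x_es_v$. Hence every quadric is congruent to a *reduced* one, which involves only products of disjoint edges.

Let $uw$ be a non-edge, with $u$ a row, and put $H=G-u-w$. A reduced quadric $Q$ defines a function $g_Q(M)=Q(x_M)$ on the assignments of $H$. Let $\varepsilon(uw)$ be the dimension of

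$$\{g_Q:\ Q\text{ reduced and valid for }G\}$$

modulo the linear functions, which include the constants. We call $uw$ *good* if $\varepsilon(uw)=0$.

**Lemma 2.3.** *If $h_F(G+uw)=0$, then $h_F(G)\le\varepsilon(uw)$.*

**Proof.** Suppose that $Q$ is reduced and valid, and that $g_Q$ equals a linear form $\ell$. Then $Q-x_{uw}\ell$ is valid for $G+uw$, hence visible. Setting $x_{uw}=0$ shows that $Q$ is visible. ∎

# Chapter 3. Geometry of the Singular Matrices

Throughout this chapter $G$ is admissible and $uw$ is a non-edge. The pattern $H=G-u-w$ has order $\nu=n-1\ge5$ and $m'$ edges. Neighborhoods other than $N(u)$ and $N(w)$ are taken in $H$.

The blocks of $H$ have size at most $\nu-1$, with equality only if $p=1$ or $q=1$. In particular $H$ is fully indecomposable. Call a vertex *thin* if it has degree two in $H$. A thin row has degree three in $G$ and is adjacent to $w$. By (A2), thin rows have disjoint neighborhoods in $H$. The same holds for thin columns.

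We may assume that $F$ is algebraically closed. Generic points have coordinates in a large algebraically closed extension $\Omega$, and trdeg denotes transcendence degree over $F$.

## 3.1 A Test for Linearity

For a function $g$ on the assignments of a pattern, and a matrix $X$ supported on that pattern, put

$$P_g(X)=\sum_M\operatorname{sgn}(M)\,g(M)\prod_{e\in M}X_e.$$

Let $Z$ be the space of matrices supported on $H$ with zero row and column sums. It has dimension $m'-2\nu+1$. All cofactors of a matrix in $Z$ are equal. Their common value is a form $\tau$ of degree $\nu-1$ on $Z$.

At a generic point of the irreducible hypersurface $\det=0$, no cofactor vanishes. Both kernels are then spanned by nowhere-zero vectors, so scaling rows and columns moves the point into $Z$. In particular $\tau\ne0$.

**Lemma 3.1.** *Suppose that $\tau$ is squarefree and that $P_g$ vanishes at a generic point of each component of $\{\tau=0\}\subset Z$. Then $g$ is linear.*

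**Proof.** On $Z$ we have $P_g=\ell\tau$ for a linear form $\ell$. Also

$$P_\ell=\sum_e\ell_eX_e\,\partial_e\det=\ell\tau\quad\text{on }Z.$$

So $P_{g-\ell}$ vanishes on $Z$ and, by scaling, on $\det=0$. It is therefore a constant multiple of $\det$, and $g-\ell$ is constant. ∎

## 3.2 The Kernels

Fix a generic point $X$ of a component of $\{\tau=0\}$. Its corank $c$ is at least two. Put

$$\tilde X=\operatorname{Diag}(\xi)^{-1}X\operatorname{Diag}(y)^{-1},$$

where $\xi_1=y_1=1$ and the other coordinates of $\xi,y$ are algebraically independent over $F(X)$.

Two columns lie in the same *class* if every vector in $\ker X$ takes equal values on them. Row classes are defined by the left kernel. We call $X$ *regular* if it has no zero row or column.

**Lemma 3.2.** *The following statements and their transposes hold.*

1. *$\operatorname{trdeg}\tilde X\ge m'-2c$.*
2. *If $rs$ is an edge and $X_{rs}=0$, then $N(r)-s$ lies in a class not containing $s$.*
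3. *Each column class is a single column, the neighborhood of a thin row, or the complement of a zero column.*
4. *If $X$ has a zero column, then $c=2$.*

**Proof.** We have $\operatorname{trdeg}(\tilde X,\xi,y)=m'-2$. Since $\xi$ and $y$ are normalized kernel vectors of $\tilde X$, each contributes at most $c-1$ over $F(\tilde X)$. This proves 1.

Let $K$ be a generic plane with $y\in K\subseteq\ker\tilde X$. Forgetting $\xi$ loses at most $c-1$, adjoining $K$ gains $c-2$, and forgetting $y$ then loses at most one. Hence

$$\operatorname{trdeg}(\tilde X,K)\ge m'-4.$$

Write a basis of $K$ as a $\nu\times2$ matrix. Its rows $k_s$ are nonzero, and their parallel classes are the column classes $W_1,\dots,W_t$, where $t\ge2$. The planes with these parallel classes form a variety of dimension $\nu+t-4$.

Let $U_i=\{r:N(r)\subseteq W_i\}$. The condition $\tilde XK=0$ imposes one equation on a row in some $U_i$, and two on every other row. Therefore

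$$\operatorname{trdeg}(\tilde X,K)\le m'-4-\sum_i(|W_i|-|U_i|-1).$$

Every term of the sum is nonnegative, since $H$ is fully indecomposable. So every term is zero, and $\tilde X$ is a generic solution of $\tilde XK=0$ over $F(K)$. Its entry $rs$ thus vanishes only if $k_s$ is outside the span of the other $k_{s'}$, $s'\in N(r)$. This proves 2.

If $|W_i|>1$, then $U_i$ and the complement of $W_i$ form a block of size $\nu-1$. Either $U_i$ is a single thin row, or $W_i$ omits a single column $v$. In the second case there are only two classes. The kernel is then spanned by the all-ones vector and the $v$th unit vector, so column $v$ is zero and $c=2$. This proves 3.

For 4, suppose that column $v$ is zero and $c>2$. Then all classes are of the first two kinds. By 2, each $r\in N(v)$ is either thin or has $N(r)-v=N(r')$ for a thin row $r'$. In the latter case $\{r,r'\}$ violates (A2). So two thin rows share $v$, a contradiction. ∎

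If $X$ is regular, each thin row or column has two opposite nonzero entries. The classes are then exactly the neighborhoods of the thin vertices and the remaining singletons.

**Lemma 3.3.** *The corank $c$ is two.*

**Proof.** We may assume that $X$ is regular. Let $a_r,b_s\in\Omega^c$ be the rows of basis matrices for the left and right kernels. At a matrix of corank $c$, the gradients of the minors of order $\nu-c+1$ span the products of left and right kernel vectors. Lemma 3.2(1) and the Jacobian criterion give

$$\dim\operatorname{span}\{a_r\otimes b_s: rs\in H\}\le2c. \tag{3.1}$$

Contract $\{v\}\cup N(v)$ to one row for each thin column $v$. Contract $\{r\}\cup N(r)$ to one column for each thin row $r$ with no thin neighbor. These triples are disjoint and contain all thin vertices. Call the resulting connected pattern $B$, and let $\nu_B$ be its order.

Every block of $B$ has size at most $\nu_B-2$. To see this, lift a block to $H$. A triple in the block contributes its two outer vertices, and a triple outside it contributes its center. The size grows by $\nu-\nu_B$. If it reached $\nu-1$, one side would be a single uncontracted thin vertex, and there is none.

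Each row $R$ and column $C$ of $B$ inherits a vector $a_R$ or $b_C$. The $a_R$ are pairwise independent, since they come from different classes and the kernel contains the all-ones vector. The same holds for the $b_C$. Both families span $\Omega^c$, because a kernel vector supported on thin vertices is zero. Thus $c\le\nu_B$, and we may assume $\nu_B\ge3$. Every vertex of $B$ then has at least three distinct neighbors.

Let $E_R$ be the span of the $b_C$ with $C$ adjacent to $R$, so $\dim E_R\ge2$. For any basis $a_{R_1},\dots,a_{R_c}$, the span in (3.1) contains

$$\bigoplus_j a_{R_j}\otimes E_{R_j},$$

and so equals it. Hence every $E_R$ is a plane. By symmetry, the vectors $a_R$ at the neighbors of any column span a plane.

Take three neighbors $R_1,R_2,R$ of a column. Then $a_R=\lambda a_{R_1}+\mu a_{R_2}$ with $\lambda\mu\ne0$. Extend $a_{R_1},a_{R_2}$ to a basis. Since $a_R\otimes E_R$ lies in the direct sum above, $E_{R_1}=E_R=E_{R_2}$. By connectedness all the $E_R$ coincide, so $c=2$. ∎

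Write the left and right kernels of $X$ as $\langle\mathbf1,\alpha\rangle$ and $\langle\mathbf1,\beta\rangle$. Let $\mathcal F$ be the space of functions

$$\Phi(r,s)=c_0+c_1\alpha_r+c_2\beta_s+c_3\alpha_r\beta_s$$

on the edges of $H$.

**Lemma 3.4.** *The form $\tau$ is squarefree. Moreover, for every set $E_0$ of edges of $H$,*

$$|E_0|-\operatorname{trdeg}(\tilde X_e:e\in E_0)\le\dim\{\Phi\in\mathcal F:\Phi=0\text{ outside }E_0\}. \tag{3.2}$$

**Proof.** We first show that $\alpha_r\beta_s$ is not of the form $\phi_r+\psi_s$ on the edges. Suppose that it is. Multiplying by $X_{rs}$ and summing along rows or columns gives $X\psi=0$ and $\phi^tX=0$. Hence $(\alpha_r-\lambda)(\beta_s-\mu)$ is constant on the edges, for some $\lambda,\mu$. A nonzero constant would make $\alpha$ constant, by connectedness.

So every edge meets $U_0=\{\alpha=\lambda\}$ or $W_0=\{\beta=\mu\}$. Full indecomposability gives $|U_0|+|W_0|\ge\nu+1\ge6$. By Lemma 3.2(3), one of these classes, say $W_0$, is the complement of a zero column $v$. Then $N(v)\subseteq U_0$, contrary to the transpose of Lemma 3.2(2).

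At $X$ we have

$$\partial_{rs}\partial_{r's'}\det=\kappa(\alpha_r-\alpha_{r'})(\beta_s-\beta_{s'}),\qquad\kappa\ne0.$$

So the derivative of $\tau$ along $z\in Z$ is $\kappa\,\alpha^tz\beta$. The annihilator of $Z$ consists of the functions $\phi_r+\psi_s$, so this derivative is not identically zero. As this holds on every component, $\tau$ is squarefree.

The functions $1,\alpha_r,\beta_s$ are independent by connectedness, so $\dim\mathcal F=4$. Consider the variety with generic point $\tilde X$. It has dimension at least $m'-4$, and up to scaling $\mathcal F$ annihilates its tangent space at $\tilde X$. Hence $\mathcal F$ is the whole annihilator. Since $F$ is perfect, the projection of this tangent space to the coordinates $E_0$ has dimension at most $\operatorname{trdeg}(\tilde X_e:e\in E_0)$. This gives (3.2). ∎

## 3.3 Reduction to Cubic Patterns

Let $\tilde X_0$ be the submatrix of $\tilde X$ obtained by deleting the rows $N(w)$ and the columns $N(u)$.

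**Lemma 3.5.** *Suppose that $uw$ is not good. Then some regular $X$ satisfies*

$$\operatorname{rank}\tilde X_0\le\nu+2-d_u-d_w, \tag{3.3}$$

*and all neighbors of $u$ and $w$ have degree three in $G$.*

**Proof.** By Lemmas 3.1 and 3.4, there are a reduced valid quadric $Q$ and a point $X$ with $P_{g_Q}(X)\ne0$. This $X$ is clearly regular.

Take any $\eta,\gamma$ such that $\eta^tX$ is supported on $N(u)$ and $X\gamma$ on $N(w)$. The matrix

$$\begin{pmatrix}X&X\gamma\\ \eta^tX&\eta^tX\gamma\end{pmatrix}$$

is supported on $G+uw$ and has rank $n-3$. The polynomial $P_Q$ of $G+uw$ lies in the ideal of minors of order $n-2$, so it vanishes there. Since $Q$ is valid for $G$, its value is $\pm(\eta^tX\gamma)P_{g_Q}(X)$. Therefore $\eta^tX\gamma=0$.

Let $S$ be the span of the columns of $X$ outside $N(u)$. The vectors $\eta$ form its annihilator, so $S$ contains all the vectors $X\gamma$. These form a space of dimension at least $d_w-2$, and they become zero when the rows $N(w)$ are deleted. As $\dim S\le\nu-d_u$, we obtain (3.3).

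Suppose that the allowed entries of $\tilde X_0$ were algebraically independent. By König's theorem, they could be covered by at most $\nu+2-d_u-d_w$ rows and columns. The uncovered ones, together with $u$ and $w$, would form a block of $G$ of size at least $n-1$, contrary to (A1). Hence, by (3.2), some nonzero $\Phi\in\mathcal F$ vanishes on all edges meeting $N(u)\cup N(w)$.

Suppose that $\Phi$ is an affine function of $\alpha$ times an affine function of $\beta$. The two factors vanish on sets $U_0$ and $W_0$, each empty or a class. A column of $N(u)$ outside $W_0$ has its neighborhood in $U_0$, and there is at most one such column. So $d_u=3$, and $W_0\subset N(u)$ is the neighborhood of a thin row. This contradicts (A2).

Thus $\Phi$ does not factor, and on its zero set $\alpha$ and $\beta$ determine each other. Each vertex in $N(u)\cup N(w)$ therefore has its neighborhood in one class, and so is thin. ∎

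**Theorem 3.1.** *An admissible pattern that is not cubic is either complete or has a good non-edge. It satisfies $h_F(G)=0$.*

**Proof.** Let $G$ be incomplete and let $v$ have degree at least four. If a neighbor of $v$ lies on a non-edge, that non-edge is good by Lemma 3.5. Otherwise there is a vertex of degree $n$. It is adjacent to one end of every non-edge, so every non-edge is good. Now use Lemmas 2.2 and 2.3, with induction on the number of non-edges. ∎

# Chapter 4. Cubic Patterns and Incidence Theorems

Let $G$ be cubic and admissible. Regard its rows as lines and its columns as points. By (A2) two lines share at most one point, so $n\ge7$. If $h_F(G)>0$, then no non-edge is good, by Theorem 3.1 and Lemma 2.3.

## 4.1 A Closure Property

Fix a line $u=\{v_1,v_2,v_3\}$, and let $R$ be the set of the other $n-3$ points. Six *near* lines meet $u$, two at each $v_i$. The other $n-7$ lines are *far*. Let $V=\Omega^R/\langle\mathbf1\rangle$, and let $t_p$, $p\in R$, be the coordinates on $\Omega^R$.

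For the near lines $\{v_i,p,q\}$ and $\{v_i,p',q'\}$, define

$$D_i=\langle t_p-t_q,\ t_{p'}-t_{q'}\rangle,\qquad \omega_i=(t_p-t_q)\wedge(t_{p'}-t_{q'}).$$

For a far line $l=\{p,q,r\}$, define

$$D_l=\langle t_p-t_q,\ t_q-t_r\rangle,\qquad \omega_l=t_p\wedge t_q+t_q\wedge t_r+t_r\wedge t_p.$$

Choose jointly generic functionals $d_l\in D_l$. For a set $J$ of far lines, let

$$S_J=\bigcap_{k\notin J}\ker d_k\subseteq V,\qquad S=S_\emptyset.$$

The space $S_J$ is defined over the field $F_J$ generated by the coefficients of these $d_k$.

We say that $G$ *closes at $u$* if $S$ contains a plane on which $\omega_1,\omega_2,\omega_3$ all vanish. Geometrically, a plane in $V$ is a drawing of $R$ in the affine plane, with $u$ at infinity. Closing says that, with a generic ratio prescribed on each far line, all three pairs of near lines can still be made parallel.

**Lemma 4.1.** *If some non-edge $uw$ is not good, then $G$ closes at $u$.*

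**Proof.** Take $X$ from Lemma 3.5. The matrix $\tilde X_0$ is square of order $n-4$, and it is singular by (3.3). Its pattern is fully indecomposable: a block of size $n-4$ would extend by $u$ and $w$ to a block violating admissibility.

Let $X'$ consist of the columns $R-w$ of $\tilde X$. On the edges at $v_i$, the pair $(\alpha,\beta)$ takes a single value. The three values differ in both coordinates, by the description of the classes. So they impose three independent conditions on $\mathcal F$, and (3.2) gives

$$\operatorname{trdeg}X'\ge3(n-4)-1.$$

Thus $X'$ is generic subject to $\det\tilde X_0=0$. In particular $\tilde X_0$ has a nowhere-zero kernel vector $\gamma$, which we scale generically.

Append $-X'\gamma$ to $X'$ as column $w$, and multiply each other column $p$ by $\gamma_p$. The result $X''$ is supported on $G$ and has zero row sums. Such matrices form a space of dimension $2n-8$. On the other hand,

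$$\operatorname{trdeg}(X'',\gamma)=\operatorname{trdeg}(X',\gamma)=3n-12,$$

and $\gamma$ has $n-4$ coordinates. So $X''$ is generic in that space, and its far rows may serve as the $d_l$.

For $k\in\ker\tilde X$, put $\bar k_w=0$ and $\bar k_p=k_p/\gamma_p$ for $p\in R-w$. A nonzero $k$ has at most two zero entries, so these vectors form a plane in $V$. The far rows of $X''$ annihilate it. The two near rows at $v_i$ send $\bar k$ to fixed multiples of $k_{v_i}$, so $\omega_i$ vanishes on it. ∎

## 4.2 The Area Identity

**Lemma 4.2.** *Choose at most two of the planes $D_i,D_l$, and the functionals $d_k$ of some other far lines. If their dimensions add up to at most $n-4$, their sum is direct.*

**Proof.** By Rado's theorem [RAD42], generic vectors from a family of subspaces are independent if every $j$ members of the family span at least $j$ dimensions. We list the difference functional of each near line of a chosen $D_i$ once, each chosen $D_l$ twice, and each $D_k$ once.

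Split the lines of a subfamily into components connected through $R$. The spans of different components are independent. A component consisting of one line satisfies the condition. Let $J$ be a larger component, and let $a$ be the number of chosen $D_i$. By (A2), its span has dimension

$$|N(J)\cap R|-1\ge|J|+2-a.$$

At most $2-a$ of its lines are listed twice, so this suffices. ∎

**Theorem 4.1.** *If the admissible cubic pattern $G$ closes at $u$, then*

$$c_1\omega_1+c_2\omega_2+c_3\omega_3=\sum_{l\text{ far}}\kappa_l\,\omega_l \tag{4.1}$$

*for some nonzero $c\in F^3$ and some $\kappa_l\in F$, all nonzero.*

**Proof.** If $n=7$, then $\dim V=3$. Three 2-forms on $V$ that vanish on a common plane are dependent, as required. Let $n\ge8$.

*Step 1: one far line.* By Lemma 4.2, $\dim S_l=4$, and any two of $D_1,D_2,D_3,D_l$ are complementary in $S_l^*$. Over $F_l$, identify $S_l^*$ with $\Omega^2\otimes\Omega^2$ so that $D_i=\zeta_i\otimes\Omega^2$.

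The annihilator of the plane in the closure property meets each $D_i$. It therefore has the form $\Omega^2\otimes\theta$. It contains $d_l$, so $d_l$ is a decomposable tensor. By genericity, every element of $D_l$ is decomposable. Since $D_l\cap D_1=0$, it follows that $D_l=\zeta\otimes\Omega^2$.

The 2-form of $\zeta\otimes\Omega^2$ traces a nondegenerate conic as $\zeta$ varies. Hence $\omega_1,\omega_2,\omega_3,\omega_l$ are dependent on $S_l$, while any three of them are independent. We obtain

$$\omega_1+c_2\omega_2+c_3\omega_3=\kappa_l\omega_l\quad\text{on }S_l,$$

with $c_2,c_3,\kappa_l\in F_l$ and $\kappa_l\ne0$.

*Step 2: the $c_i$ are constant.* On $S$ the right side vanishes. The forms $\omega_2,\omega_3$ are independent there, because $D_2,D_3$ restrict to distinct planes of $S^*$. So $c_2,c_3$ do not depend on $l$, and they lie in $\bigcap_lF_l=F$. Put $\omega=\omega_1+c_2\omega_2+c_3\omega_3$.

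*Step 3: the $\kappa_l$ are constant.* For $n=8$ we have $F_l=F$. Otherwise let $k\ne l$ be far. By Lemma 4.2, $S_{lk}^*$ has a basis $f_1,\dots,f_5$ over $F_{lk}$ with $D_l=\langle f_1,f_2\rangle$ and $D_k=\langle f_3,f_4\rangle$.

Since $\omega$ vanishes on $S$, we have $\omega\wedge d_l\wedge d_k=0$ on $S_{lk}$. By genericity, $\omega\wedge f_a\wedge f_b=0$ for $a\in\{1,2\}$ and $b\in\{3,4\}$. This kills every coefficient of $\omega$ except those of $f_1\wedge f_2$ and $f_3\wedge f_4$. Restricting to $S_l$ shows that $\kappa_l\in F_{lk}$. As $k$ was arbitrary, $\kappa_l\in F$.

*Step 4: the identity holds on $V$.* The form $\omega'=\omega-\sum_l\kappa_l\omega_l$ is defined over $F$ and vanishes on each $S_l$. We show by induction on $|J|$ that it vanishes on each $S_J$.

Let $l,k\in J$ be distinct. As $\omega'$ vanishes on $S_{J-l}$, we have $\omega'\wedge d_l=0$ on $S_J$. By genericity this holds for every element of $D_l$, so $\omega'$ is a multiple of $\omega_l$ on $S_J$. It is likewise a multiple of $\omega_k$. These two forms are independent already on $S_{lk}$, so $\omega'=0$ on $S_J$. Taking all far lines gives (4.1). ∎

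**Corollary 4.1.** *If the admissible cubic pattern $G$ has no good non-edge, then it is the Pappus pattern, or it is the Fano pattern and $F$ has characteristic two.*

**Proof.** By Lemma 4.1 and Theorem 4.1, (4.1) holds for every line $u$. Let $p\in R$ lie on $a_p$ near lines. The left side of (4.1) has at most $2a_p$ terms containing $t_p$. The right side has exactly $2(3-a_p)$, since two lines share at most one point. Hence $a_p\ge2$. As $\sum_pa_p=12$, we get $n\le9$.

*Case $n=7$.* The configuration is the Fano plane. The $\omega_i$ correspond to the three pairings of four points. With $t_4=0$, their coordinates are $(0,1,-1)$, $(1,0,1)$ and $(1,-1,0)$. The determinant is $2$, so the characteristic is two.

*Case $n=8$.* Two points $p,p'\in R$ are off the only far line, and each is joined to its three points by near lines. Thus

$$\omega_i=\pm(t_p-t_{q_i})\wedge(t_{p'}-t_{q_i'}),$$

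where the $q_i'$ are distinct. The term $t_p\wedge t_{q_i'}$ occurs in (4.1) only through $\omega_i$. So $c=0$, a contradiction.

*Case $n=9$.* Every $a_p$ equals two, so $u$ and its two far lines partition the points. This holds for every $u$. The lines therefore form three parallel classes, and lines from different classes meet. This is a Latin square of order three, which is unique up to relabeling. It gives the Pappus pattern. ∎

## 4.3 The Two Exceptions

**Theorem 4.2.** *For the Pappus pattern, $h_{\mathbb R}=4$. Let $n_{ij}$ be the sum of the three variables joining rows $(i,\cdot)$ to columns $(j,\cdot)$, and put*

$$A_a=\sum_{j-i=a}n_{ij}-3x_0,\qquad B_b=\sum_{j+i=b}n_{ij}-3x_0.$$

*The products $A_aB_b$ with $a,b\in\{1,2\}$ form a basis of the valid quadrics modulo the visible ones.*

**Proof.** *Validity.* For an assignment, $(n_{ij})$ has all row and column sums equal to three. It is therefore a sum of three permutations $j=\pm i+d$. Summing $t-s=ij$ over the assignment gives

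$$\sum n_{ij}\,ij\equiv0\pmod3.$$

The permutation $j=\pm i+d$ contributes $\pm2$, so the three signs agree. If they are all minus, every $A_a$ vanishes. If they are all plus, every $B_b$ vanishes.

*Independence.* The rows $(i,i^2)$ and columns $(j,1-j^2)$ span a hexagon $z$, whose edges have $j\ne i$. The rows $(i,1-i^2)$ and columns $(j,j^2)$ span a disjoint hexagon $z'$, whose edges have $j\ne-i$. We have

$$A(z)=B(z')=(0,3,-3),\qquad B(z)=A(z')=0.$$

The maps $(i,s)\mapsto(i+c,s-di)$, $(j,t)\mapsto(j+d,t+cj+cd)$ are automorphisms. They shift the indices $a$ and $b$ independently. Suppose that $\sum\lambda_{ab}A_aB_b$ is visible. Lemma 2.1, applied to the images of $z$ and $z'$, gives

$$\lambda_{ab}-\lambda_{a0}-\lambda_{0b}+\lambda_{00}=0.$$

If $\lambda$ is supported on $\{1,2\}^2$, it follows that $\lambda=0$.

*Upper bound.* The edges with $j\ne i$ form three disjoint hexagons. Let $u,w$ be opposite vertices of the first. Exactly two of the lines through $w$ meet $u$. So the construction in Lemma 3.3 contracts four triples of $H$, and it preserves the number of assignments if parallel edges are kept.

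The result has order four and 13 edges, and each vertex has at least three distinct neighbors. It is therefore the cube plus one edge. The cube has nine assignments, and the extra edge adds at most three. The linear functions on these assignments form a space of dimension $21-16+2=7$.

Switching along the other two hexagons gives four assignments of $H$. The alternating sum of $g_Q$ over them is, up to sign, the polar form of $Q$ on the two hexagons. This is also an alternating sum over four assignments of $G$, so it is zero for valid $Q$. The same nontrivial condition holds for linear functions. By Lemma 2.3 and Theorem 3.1,

$$h_{\mathbb R}\le\varepsilon(uw)\le12-7-1=4. \qquad ∎$$

**Proof of Theorem 2.1.** Necessity follows from Theorem 3.1 and Corollary 4.1. The Pappus pattern has $h_F\ge h_{\mathbb R}=4$.

The Fano pattern has 24 assignments. Its incidence matrix has rank four over $\mathbb F_2$, so $P_Q$ vanishes there for every reduced $Q$. That is, $\sum_MQ(x_M)=0$. Hence quadrics give at most 23 independent functions on the assignments over $\mathbb F_2$. Over $\mathbb R$ they give 24, by Theorem 5.1 below, whose proof does not use this paragraph. The rank of the visible quadrics cannot increase modulo two, so $h_{\mathbb F_2}\ge1$. ∎

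# Chapter 5. Consequences for the SDP Bound

Let $Y_M=(1,x_M)(1,x_M)^t$. The *QAP polytope* of $G$ is the convex hull of these matrices.

**Theorem 5.1.** *If $G$ is admissible and is not the Pappus pattern, its QAP polytope has dimension*

$$\binom{m-2n+3}{2}+m-\sum_v\binom{d_v}{2}-1.$$

*For cubic $G$ this is $\binom n2+2$. For the Pappus pattern the dimension is $34$ instead of $38$.*

**Proof.** For $K_{n,n}$, the formula equals the known dimension

$$1+(n-1)^2+\tfrac12n(n-1)(n-2)(n-3),$$

see [PR96]. Adding a non-edge $uw$ increases the formula by $m'-2\nu+2$.

The quadratic functions on the assignments of $G+uw$ that vanish on those of $G$ are the functions $x_{uw}(g_Q+\ell)$, with $Q$ reduced and valid and $\ell$ linear. So the true dimension increases by $m'-2\nu+2+\varepsilon(uw)$.

In characteristic zero, every incomplete admissible pattern other than the Pappus pattern has a good non-edge. The Pappus pattern has a non-edge with $\varepsilon=4$, by the proof of Theorem 4.2. The result follows by induction. ∎

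Let $\mu^*$ be the least cost of an assignment, and let $\bar\mu$ be the average cost.

**Theorem 5.2.** *For an admissible pattern $G$, the following statements are equivalent.*

1. *$G$ is not the Pappus pattern.*
2. *$\mu_{SDP}=\mu^*$ for every linearizable cost.*
3. *There is a finite $\kappa(G)$ such that $\bar\mu-\mu_{SDP}\le\kappa(G)(\bar\mu-\mu^*)$ for every cost.*

*The same holds if the constraints $Y\ge0$ are added to the relaxation.*

**Proof.** The $0$th row of a feasible $Y$ equals its diagonal and gives a doubly stochastic matrix supported on $G$. In particular the feasible set is bounded.

Assume 1. A linearizable cost differs from some $x_0\ell$ by a valid quadric, which is visible by Theorem 2.1. So 2 follows from Birkhoff's theorem. The feasible set also lies in the affine hull of the QAP polytope. The barycenter $\hat Y$ of the $Y_M$ is a relative interior point of the polytope, so some dilation about $\hat Y$ covers the feasible set. This gives 3.

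Now let $G$ be the Pappus pattern, with cost $A_1B_1$. Then $\mu^*=\bar\mu=0$. The range of $\hat Y$ is the null space of $T$, since $G$ is fully indecomposable. By (A1) any two disjoint edges extend to an assignment, so $\hat Y$ is positive outside the gangster positions.

For the hexagons of Theorem 4.2 and small $\delta>0$, the matrix

$$\hat Y-\delta\,(zz'^t+z'z^t)$$

is therefore feasible and nonnegative. Its cost is $-9\delta$. Thus both 2 and 3 fail. ∎

**Corollary 5.1.** *Let $G$ be admissible and neither the Pappus nor the Fano pattern. Then every integer symmetric matrix satisfying the linear equations of the relaxation is an integer combination of the $Y_M$.*

**Proof.** Since $h_F=0$ for every field, the rank of the $Y_M$ does not drop modulo any prime. So they generate all integer points of their real span. That span is cut out by the visible equations. ∎

# Chapter 6. Summary and Discussion

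On admissible patterns, facial reduction and the gangster operator can miss an equation only if the pattern is cubic and satisfies an incidence theorem. The area identity limits such a theorem to nine points. Over the reals this leaves only the theorem of Pappus, and four explicit products then complete the description of the affine hull.

Two questions remain. Example 2.1 shows that larger forbidden blocks create other hidden equations, and we have not classified these. We also do not know whether the constant $\kappa(G)$ of Theorem 5.2 is bounded by a polynomial in $n$.

# Bibliography

[BR91] R. A. Brualdi and H. J. Ryser. *Combinatorial Matrix Theory.* Cambridge University Press, 1991.

[CW19] A. Conca and V. Welker. Lovász–Saks–Schrijver ideals and coordinate sections of determinantal varieties. *Algebra Number Theory* 13, 2019.

[HNT17] H. van der Holst, S. Norine and R. Thomas. Decomposing 2-cycles of graphs. Preprint, 2017.

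[JK01] M. Jünger and V. Kaibel. The QAP-polytope and the star transformation. *Discrete Appl. Math.* 111, 2001.

[KP11] S. N. Kabadi and A. P. Punnen. An $O(n^4)$ algorithm for the QAP linearization problem. *Math. Oper. Res.* 36, 2011.

[LLR26] Y. Li, J. Liu and B. Rhoades. Derangement permutation matrices and orbit harmonics. arXiv:2607.28157, 2026.

[LOV87] L. Lovász. Matching structure and the matching lattice. *J. Combin. Theory Ser. B* 43, 1987.

[MCC04] W. McCuaig. Pólya's permanent problem. *Electron. J. Combin.* 11, 2004.

[PR96] M. Padberg and M. P. Rijal. *Location, Scheduling, Design and Integer Programming.* Kluwer, 1996.

[RAD42] R. Rado. A theorem on independence relations. *Quart. J. Math.* 13, 1942.

[RG11] J. Richter-Gebert. *Perspectives on Projective Geometry.* Springer, 2011.

[RHO24] B. Rhoades. Increasing subsequences, matrix loci, and Viennot shadows. *Forum Math. Sigma* 12, 2024. arXiv:2306.08718.

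[RST99] N. Robertson, P. D. Seymour and R. Thomas. Permanents, Pfaffian orientations, and even directed circuits. *Ann. of Math.* 150, 1999.

[WA24] L. Waddell and W. Adams. Characterizing linearizable QAPs by the level-1 reformulation-linearization technique. *Discrete Optim.* 51, 2024.

[ZHA96] Q. Zhao. *Semidefinite Programming for Assignment and Partitioning Problems.* PhD thesis, University of Waterloo, 1996.

[ZKRW98] Q. Zhao, S. E. Karisch, F. Rendl and H. Wolkowicz. Semidefinite programming relaxations for the quadratic assignment problem. *J. Comb. Optim.* 2, 1998.
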